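# The Price of the Regularizer in the Proximal Incremental Aggregated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal incremental aggregated gradient (PIAG) method when only a share θ of the objective is represented by outdated gradients. We ask how large θ can be before the step size must shrink with the delay K, and show that the answer depends on the presence of a regularizer. For constant delays and θ < 1/3, PIAG needs O(Q + K) iterations per digit of accuracy, where Q is the condition number, in place of the known O(QK). The threshold 1/3 is sharp even for identical components, whereas without a regularizer their threshold is 1/2. Between these two values, a convex regularizer raises the worst-case complexity from O(Q + K) to order QK. For identical components and time-varying delays, the critical share is $Q^{-1/4}$ up to logarithmic factors with a regularizer, and at least of order $1/\sqrt{\log Q}$ without one.

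## 1 Introduction

We consider the *composite finite-sum problem*

$$\min_{x\in\mathbb R^d}F(x)\triangleq f(x)+r(x),\qquad f=\frac1m\sum_{i=1}^m f_i,\tag{1}$$

where the $f_i$ are differentiable, $f$ is $\mu$-strongly convex and $L$-smooth, and the regularizer $r$ is convex. The PIAG method with step size $\eta$ performs the iterations

$$x_{k+1}=\operatorname{prox}^\eta_r(x_k-\eta g_k),\qquad g_k=\frac1m\sum_{i=1}^m\nabla f_i(x_{\tau_{i,k}}),\qquad k-K\le\tau_{i,k}\le k.\tag{2}$$

Here $\operatorname{prox}^\eta_r(y)$ minimizes $\frac12\|x-y\|^2+\eta r(x)$, $K\ge1$, and $x_j=x_0$ for $j<0$. Without delays, (2) is the proximal gradient (PG) method.

Vanli, Gürbüzbalaban and Ozdaglar [13] analyze PG through an error bound in which the regularizer costs a factor of two. They extend the analysis to PIAG and obtain the complexity $O(QK\log(1/\epsilon))$, where $Q=L/\mu$ [13, 14]. For PG, the regularizer in fact costs nothing: the exact worst-case rate is that of gradient descent [12]. It is natural to ask whether the regularizer remains free once some gradients are outdated.

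Existing bounds show no difference in order. Later analyses of PIAG [4, 11] improve the constants and weaken strong convexity, but use step sizes of order $1/(LK)$. The product $QK$ also appears without a regularizer [1, 16], and becomes $\sqrt Q K$ with suitable momentum under a common fixed delay [6]. For asynchronous stochastic gradient methods, the maximum delay can be replaced by the average delay [4, 8]. However, this average is still of order $K$ when a fixed fraction of the gradients is $K$ iterations old.

**Contributions.** We suppose that only the components in a set $S$ are delayed, as when some workers reach a server over slow links. For identical components, we obtain the following critical values of $\theta=|S|/m$ for the existence of a step size that works for all $K$, when $Q$ is large.

| | $r=0$ | convex $r$ |
|---|---|---|
| constant delays | $1/2$ | $1/3$ |
| time-varying delays | at least of order $(\log Q)^{-1/2}$ | $Q^{-1/4}$, up to a factor $O((\log Q)^{3/4})$ |

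Below $1/3$, our additive complexity bound for constant delays also holds for non-identical components, with $\theta$ measured by curvature (Theorem 2.2). Above $1/3$, we construct non-convergent trajectories for every step size exceeding a constant multiple of $1/(LK)$ (Theorem 3.2). The regularizer can therefore slow PIAG down by an unbounded factor (Corollary 3.3). Section 4 treats time-varying delays. Throughout, we count iterations rather than gradient evaluations.

For scalar quadratics, the value $1/2$ is a classical fact about linear delay equations [9]. Comparing a trajectory with its own shifts goes back to Zames and Falb [15]. Our rotating cycle, and its realization by a squared distance function, adapt the heavy-ball counterexample of [5]; see also [7] for constructions with several frequencies. Section 4 uses a discrete form of Brézis's smoothing inequality [3] and the suffix-averaging argument of [10].

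## 2 Convergence Analysis

Throughout the paper, $\tau_{i,k}=k$ for $i\notin S$, and we make the following assumptions.

- **(A.1)** $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz.
- **(A.2)** $r$ is proper, closed and convex, and there exists $\xi\in\partial F(x_0)$.
- **(A.3)** For each $i\in S$, there is $\theta_i>0$ such that $f_i$ and $\theta_if-f_i/m$ are convex.

We call $\theta\triangleq\sum_{i\in S}\theta_i>0$ the *stale share*. Assumption (A.3) is a relative smoothness condition [2]. For example, if $0\preceq\nabla^2f_i\preceq(1+\delta)\nabla^2f$, it holds with $\theta=(1+\delta)|S|/m$.

An instance is *homogeneous* if every $f_i-f$ is affine. In that case we take $\theta_i=1/m$, and $g_k=\frac1m\sum_i\nabla f(x_{\tau_{i,k}})$.

Let $x^*$ solve (1), and write $F_k=F(x_k)-F(x^*)$ and $e_k=\nabla f(x_k)-g_k$. Let $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$ and $D=D_f$. We use the standard inequalities

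$$D(x,y)\ge\frac\mu2\|x-y\|^2,\qquad\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2\ell D_\phi(x,y),\tag{3}$$

where $\phi$ is any convex $\ell$-smooth function.

Since $(x_k-x_{k+1})/\eta-g_k\in\partial r(x_{k+1})$, the subgradient inequality and (A.1) give, for all $z$,

$$\begin{aligned}F(x_{k+1})\le{}&F(z)+\langle e_k,x_{k+1}-z\rangle+\frac{1-\eta\mu}{2\eta}\|x_k-z\|^2\\&-\frac1{2\eta}\|x_{k+1}-z\|^2-\frac{1-\eta L}{2\eta}\|x_{k+1}-x_k\|^2.\end{aligned}\tag{4}$$

If $\eta\le\frac1{2L}$, Young's inequality bounds the right-hand side by $F(z)+(\frac1\eta-\frac\mu2)\|x_k-z\|^2+\frac{3\eta}2\|e_k\|^2$. Taking $z=x_k+\frac{\eta\mu}2(x^*-x_k)$ and using the strong convexity of $F$, we get

$$F_{k+1}\le\Big(1-\frac{\eta\mu}2\Big)F_k+\frac{3\eta}2\|e_k\|^2.\tag{5}$$

In this section and the next, the delays are constant: $\tau_{i,k}=k-K_i$ with $1\le K_i\le K$ for $i\in S$. Sums over $i$ now range over $S$. Define

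$$V_k=\sum_i\theta_i\|x_k-x_{k-K_i}\|^2,\quad A_k=\sum_i\theta_iD(x_k,x_{k-K_i}),\quad B_k=\sum_i\theta_iD(x_{k-K_i},x_k),$$

all of which vanish for $k\le0$. The function $b_i=f_i/m$ satisfies $0\le D_{b_i}\le\theta_iD$, so it is $\theta_iL$-smooth. By (3) and the Cauchy-Schwarz inequality,

$$\|e_k\|^2\le2\theta LB_k,\qquad V_k\le\frac2\mu B_k.\tag{6}$$

Bounding $e_k$ by the last $K$ step lengths would force $\eta=O(1/(LK))$. The following lemma instead compares the trajectory with its own shifts. The fresh components contribute $(1-\theta)A_k$, while the stale ones take away a share $\theta$ at each of the two times being compared. This is the source of the threshold $1/3$.

**Lemma 2.1** *Under Assumptions (A.1)-(A.3), for $0<\eta\le\frac1{2L}$ and $k\ge0$,*

$$\begin{aligned}V_{k+1}-V_k\le{}&-2\eta\Big[(1-2\theta)A_k-\sum_i\theta_iA_{k-K_i}\Big]-\eta\Big(\frac74-2\theta\Big)B_k\\&+8\eta^2L\Big[(1+2\theta^2)B_k+2\theta\sum_i\theta_iB_{k-K_i}\Big]+\frac{9\theta\eta}\mu\|\xi\|^2\,\mathbf 1_{k<K}.\end{aligned}$$

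**Proof:** Fix $i\in S$, and let $l=k-K_i$ and $\delta=x_k-x_l$. For $l<0$, set $g_l=\nabla f(x_0)$ and $e_l=0$. Any differentiable convex $b$ satisfies

$$\langle\nabla b(p)-\nabla b(q),x-y\rangle=D_b(x,q)+D_b(y,p)-D_b(x,p)-D_b(y,q)\ge-D_b(x,p)-D_b(y,q).$$

We apply this to each $b_j$, $j\in S$, with $(x,y,p,q)=(x_k,x_l,x_{k-K_j},x_{l-K_j})$. The fresh part $a=f-\sum_{j\in S}b_j$ satisfies $D_a\ge(1-\theta)D$. Hence

$$\langle g_k-g_l,\delta\rangle\ge(1-\theta)\big(D(x_k,x_l)+D(x_l,x_k)\big)-A_k-A_l.\tag{7}$$

By (3) and (6), we also have

$$\begin{aligned}\|g_k-g_l\|^2&\le2\|\nabla f(x_k)-\nabla f(x_l)\|^2+4\|e_k\|^2+4\|e_l\|^2\\&\le4LD(x_l,x_k)+8\theta L(B_k+B_l).\end{aligned}\tag{8}$$

For $l<0$, we have $x_{l+1}=x_0=\operatorname{prox}^\eta_r(x_l-\eta g_l+\eta\xi)$. Thus, for either sign of $l$, non-expansiveness of the proximal map gives

$$\begin{aligned}\|x_{k+1}-x_{l+1}\|^2&\le\|\delta-\eta(g_k-g_l)-\eta\xi\mathbf 1_{l<0}\|^2\\&\le\|\delta\|^2-2\eta\langle g_k-g_l,\delta\rangle+2\eta^2\|g_k-g_l\|^2+\frac\eta4D(x_l,x_k)+\frac{9\eta}\mu\|\xi\|^2\mathbf 1_{k<K},\end{aligned}$$

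where we used $2\|\xi\|\|\delta\|\le\frac\mu8\|\delta\|^2+\frac8\mu\|\xi\|^2$ and $2\eta\le1/\mu$. Substituting (7) and (8), multiplying by $\theta_i$ and summing over $i$ proves the claim. □

**Theorem 2.2** *Suppose that (A.1)-(A.3) hold, the delays are constant, $\theta\le\frac13$ and $0<\eta\le\frac1{18L}$. Then $F_k\to0$ and*

$$F_k\le(K+1)\frac{\|\xi\|^2}\mu(1-\gamma)^k,\qquad\gamma=\min\Big\{\frac{\eta\mu}8,\frac{1-3\theta}K\Big\}.$$

**Proof:** Let $\rho=1-\gamma$. Bernoulli's inequality gives $\theta\rho^{-K}\le\frac13$. Fix $N$, and write $[a]=\sum_{k=0}^{N-1}\rho^{-k-1}a_k$ for any sequence $a$. Then

$$\sum_{k=0}^{N-1}\rho^{-k-1}(a_{k+1}-a_k)=\rho^{-N}a_N-a_0-\gamma[a].\tag{9}$$

If $a$ is nonnegative and vanishes at negative indices, the weighted sum of $\sum_i\theta_ia_{k-K_i}$ is at most $\theta\rho^{-K}[a]\le\frac13[a]$.

We sum Lemma 2.1 with these weights. The terms containing $A$ have a nonpositive total, since $1-2\theta\ge\frac13$. As $V_0=0$, we obtain

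$$-\gamma[V]\le-\eta\Big(\frac{13}{12}-12\eta L\Big)[B]+\frac{3K\eta}\mu\|\xi\|^2.$$

We have $\gamma[V]\le\frac\eta4[B]$ by (6), and $12\eta L\le\frac23$. Therefore $[B]\le18K\|\xi\|^2/\mu$.

By (5) and (6), $F_{k+1}\le\rho F_k+B_k/18$, so $\rho^{-N}F_N\le F_0+K\|\xi\|^2/\mu$. The stated bound follows from $F_0\le\|\xi\|^2/(2\mu)$. Finally, $\sum_kB_k<\infty$ implies $e_k\to0$, so (5) gives $F_k\to0$ even when $\theta=\frac13$. □

**Corollary 2.3** *In Theorem 2.2, let $\theta<\frac13$ and $\eta=\frac1{18L}$. Then $F_k\le\epsilon$ for all*

$$k\ge\max\Big\{144Q,\frac K{1-3\theta}\Big\}\log\frac{(K+1)\|\xi\|^2}{\mu\epsilon}.$$

For comparison, a direct descent argument reaches $1/2$ when there is no regularizer.

**Proposition 2.4** *For a homogeneous instance with $r=0$, constant delays, $\theta<\frac12$ and $0<\eta\le\frac1L$, we have*

$$F_k\le(K+1)(1-\gamma)^kF_0,\qquad\gamma=(1-2\theta)\min\{\eta\mu,1/K\}.$$

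**Proof:** Let $U_k=\|\nabla f(x_k)\|^2$. Smoothness and the Cauchy-Schwarz inequality give

$$F_{k+1}-F_k\le\frac\eta2\big(\|e_k\|^2-U_k\big),\qquad\|e_k\|^2\le2\theta\sum_i\theta_i(U_k+U_{k-K_i}).$$

With $\rho=1-\gamma$, we now have $\theta\rho^{-K}\le\frac12$. Hence $[\|e\|^2]\le2\theta[U]+\theta KU_0$, where the last term accounts for the negative indices. Since $2\mu F_k\le U_k\le2LF_k$, we have $\gamma[F]\le\frac\eta2(1-2\theta)[U]$, and (9) yields $\rho^{-N}F_N\le F_0+\frac\eta2\theta KU_0\le(K+1)F_0$. □

## 3 Sharpness of the Thresholds

In this section all components equal $f$, $\theta<1$, and $K_i=K$ for $i\in S$. Thus

$$g_k=(1-\theta)\nabla f(x_k)+\theta\nabla f(x_{k-K}).$$

We first record what happens on quadratics. In particular, the threshold $1/2$ in Proposition 2.4 is sharp.

**Lemma 3.1** *Let $r=0$, $f(x)=\lambda x^2/2$, $x_0\ne0$ and $q=\eta\lambda$. The iterates are unbounded if $q\theta>1$, or if $\theta>\frac12$ and $q\ge\frac2{(2\theta-1)K}$. If $q\le\frac1{4K}$, then $\limsup_k|x_k|^{1/k}\ge1-2q$.*

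**Proof:** Let $\chi(z)=z^K(z-1+q(1-\theta))+q\theta$. The recursion gives

$$\sum_{k\ge0}(x_{k+1}-x_k)t^k=\frac{-qx_0}{t^{K+1}\chi(1/t)}.$$

So $\limsup_k|x_k|^{1/k}$ is at least the modulus of every root $z_j$ of $\chi$. If all roots lie in the closed unit disk, then $q\theta=\prod_j|z_j|\le1$ and

$$\frac1q+K(1-\theta)=\frac{\chi'(1)}{\chi(1)}=\sum_j\operatorname{Re}\frac1{1-z_j}\ge\frac{K+1}2.$$

This proves the first claim. If $q\le\frac1{4K}$, then $(1-2q)^K\ge\frac12$. Hence $\chi(1-2q)\le0<\chi(1)$, which proves the second. □

The next theorem shows that a regularizer causes failure already above $1/3$. The proof makes (7) nearly tight, using a closed curve along which $D$ is large only for points about one delay apart, taken in one of the two orders.

**Theorem 3.2** *For every stale share $\theta\in(\frac13,1)$, there is a constant $M_\theta$ with the following property. Whenever $Q\ge M_\theta$ and $\eta\ge M_\theta/(LK)$, there is a homogeneous instance satisfying (A.1)-(A.2) on which PIAG does not converge. Its dimension is bounded in terms of $\theta$ alone.*

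**Proof:** If $\eta L>3$, Lemma 3.1 applies with $\lambda=L$. We therefore assume $\eta L\le3$.

*Step 1: two trigonometric polynomials.* Since $\frac{1-\theta}\theta<2$, we can choose $\beta>1$ with $\beta+1>\frac{1-\theta}\theta\beta$. For an integer $n\ge9$, define

$$\varphi(t)=(1+\sin^3t)\Big(\frac{2+\cos t}3\Big)^n,$$

$$C(t)=\frac{\beta-\cos t}\theta\,\varphi\Big(t-\frac\pi2\Big)=\frac{\beta-\cos t}\theta(1-\cos^3t)\Big(\frac{2+\sin t}3\Big)^n.$$

Then $C(0)=C'(0)=0$, $\theta C(\frac\pi2)=\beta$ and $\theta C'(\frac\pi2)=1$. Let

$$\begin{aligned}P_0(t)&=\sin t-(1-\theta)C(t)-\theta\big[C(t+\tfrac\pi2)-C(\tfrac\pi2)\big]\\&=(\beta+\sin t)(1-\varphi(t))-(1-\theta)C(t),\end{aligned}$$

so that $P_0(0)=P_0'(0)=0$. We claim that, for large $n$, there is $c>0$ with

$$C(t)\ge c(1-\cos t),\qquad P_0(t)\ge c(1-\cos t)\qquad\text{for all }t.\tag{10}$$

The first bound follows from $\frac34(1-\cos t)\le1-\cos^3t\le3(1-\cos t)$. For the second, $1+\sin^3t\le1+2(1-\cos t)$ gives

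$$0\le\varphi(t)\le e^{-(n/3-2)(1-\cos t)},$$

and in particular $1-\varphi(t)\ge\frac13(1-\cos t)$. Choose a closed interval $I\subset(0,\pi)$ around $\frac\pi2$ on which $\beta+\sin t>\frac{1-\theta}\theta(\beta-\cos t)$.

On $I$, $\varphi\to0$ uniformly as $n\to\infty$ and $\varphi(t-\frac\pi2)\le1$, so $P_0>0$ there for large $n$. Outside $I$ modulo $2\pi$, the term $(\beta+\sin t)(1-\varphi(t))$ is at least $\frac{\beta-1}3(1-\cos t)$, while $C(t)/(1-\cos t)\to0$ uniformly. This proves (10). We fix such an $n$.

*Step 2: a closed curve.* Let $N=n+4$, and identify $\mathbb C^N$ with $\mathbb R^{2N}$. Since $C$ has degree at most $N$ and $C(0)=0$, we can write $C(t)=\sum_{j=1}^N\operatorname{Re}[\bar c_j(1-e^{\mathrm ijt})]$. Put $\sigma_1=1$ and $\sigma_j=\sigma>0$ for $j\ge2$, and define

$$X(\alpha)=(\sigma_je^{\mathrm ij\alpha})_{j=1}^N,\qquad U(\alpha)=(c_j\sigma_j^{-1}e^{\mathrm ij\alpha})_{j=1}^N.$$

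Then $\langle U(\alpha),X(\alpha)-X(\alpha+t)\rangle=C(t)$. For $\omega,\kappa>0$, let

$$H(\alpha)=\frac{X(\alpha-\omega)-X(\alpha)}\omega-\kappa\big[(1-\theta)U(\alpha-\omega)+\theta U(\alpha-\omega-\tfrac\pi2)\big].$$

The inner product $P(t)=\langle H(\alpha),X(\alpha)-X(\alpha+t)\rangle$ does not depend on $\alpha$, and equals

$$\begin{aligned}P(t)={}&\sum_j\sigma_j^2\,\frac{\cos j\omega-1+\cos jt-\cos j(t+\omega)}\omega\\&-\kappa\big[(1-\theta)\big(C(t+\omega)-C(\omega)\big)+\theta\big(C(t+\omega+\tfrac\pi2)-C(\omega+\tfrac\pi2)\big)\big].\end{aligned}$$

We have $P(0)=0$, and the coefficients of $P$ tend to those of $P_0$ as $(\sigma,\omega,\kappa)\to(0,0,1)$. The equation $P'(0)=0$ is linear in $\kappa$ and tends to $1-\kappa=0$. For small $(\sigma,\omega)$, we let $\kappa$ be its solution.

With this choice, $|P(t)-P_0(t)|\le\frac{t^2}2\|P''-P_0''\|_\infty$ on $[-\pi,\pi]$. By (10), we can fix $\sigma,\omega_0>0$, depending only on $\theta$, such that

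$$\tfrac12\le\kappa\le2\quad\text{and}\quad P\ge0\qquad\text{whenever }0<\omega\le\omega_0.\tag{11}$$

*Step 3: a convex function with gradient $U$.* Let $W=U-\mu_0X$ and $Y=X-W/\ell$. Since $\|X\|$ and $\|W\|$ are constant,

$$\begin{aligned}\langle W(\alpha),Y(\alpha)-Y(\alpha+t)\rangle={}&C(t)-\frac{\mu_0}2\|X(\alpha)-X(\alpha+t)\|^2\\&-\frac1{2\ell}\|W(\alpha)-W(\alpha+t)\|^2.\end{aligned}$$

Both squared norms are $O(1-\cos t)$. By (10), the expression is nonnegative for small $\mu_0>0$ and large $\ell$. Then $Y(\alpha)$ is the projection of $X(\alpha)$ onto the convex hull $\mathcal Y$ of the curve $Y$. Consequently,

$$\psi(x)=\frac{\mu_0}2\|x\|^2+\frac\ell2\operatorname{dist}(x,\mathcal Y)^2$$

satisfies $\nabla\psi(X(\alpha))=U(\alpha)$. It is $\mu_0$-strongly convex and $L_0$-smooth, with $L_0=\mu_0+\ell$. We take $\ell$ large enough that $L_0\ge\max\{1,\frac3{2\omega_0}\}$, and set $M_\theta=8L_0\max\{\pi,1/\mu_0\}$.

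*Step 4: the cycle.* Since $\eta LK\ge8\pi L_0$, there is $\omega\in[\frac{\eta L}{4L_0},\frac{\eta L}{2L_0}]$ with $\omega K\in\frac\pi2+2\pi\mathbb Z$. It satisfies $\omega\le\omega_0$. The function $\hat f=\frac{\kappa\omega}\eta\psi$ is $L$-smooth, and it is strongly convex with constant at least $\frac{L\mu_0}{8L_0}\ge\mu$.

For $k\in\mathbb Z$, let $y_k=X(k\omega)$, $u_k=\nabla\hat f(y_k)$ and $h_k=\frac\omega\eta H(k\omega)$. The definition of $H$ and (11) give

$$y_{k+1}=y_k-\eta\big[(1-\theta)u_k+\theta u_{k-K}+h_{k+1}\big],\qquad\langle h_k,y_j-y_k\rangle\le0\quad\text{for all }j.\tag{12}$$

Thus $(y_k)$ is a nonconstant $4K$-periodic orbit of PIAG, with $r$ the indicator function of the polytope $\operatorname{conv}\{y_k\}$.

*Step 5: the initialization.* It remains to respect the convention $x_j=x_0$ for $j<0$. Replace $h_{k+1}$ by $h_{k+1}+\theta(u_{k-K}-u_0)$ for $0\le k<K$. The recursion in (12) now holds for $k\ge0$ with $u_{\max\{k-K,0\}}$ in place of $u_{k-K}$, and the inequality still holds for $k>K$. We repair the indices $1\le k\le K$ with one extra coordinate.

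For $0<s\le\frac12$, let $z_0=1$ and

$$z_{k+1}=s\big[(1-\eta\mu(1-\theta))z_k-\eta\mu\theta z_{\max\{k-K,0\}}\big].$$

This is PIAG for the loss $\mu z^2/2$ and the regularizer $\nu z^2/2$, where $1+\eta\nu=1/s$. Since $\eta\mu\le3/Q<1$, taking successive differences shows that $z_0>z_1>\dots>z_{K+1}$. As $s\to0$, we have $z_1=s(1-\eta\mu)$ and $z_k=-s\eta\mu\theta+O(s^2)$ for $2\le k\le K+1$. Induction gives $|z_k|\le2s$ for $k\ge1$, and hence $|z_k|\le4s^2$ for $k\ge K+2$. We can therefore fix $s$ so that

$$\inf\{|z_j-z_k|:1\le k\le K,\ j\ge1,\ j\ne k\}>0.\tag{13}$$

For $R>0$, define $f(y,z)=\hat f(y)+\mu z^2/2$ and

$$r(y,z)=\sup_{k\ge1}\Big\{\langle h_k,y-y_k\rangle+\nu Rz_kz-\frac\nu2R^2z_k^2\Big\}.$$

The coefficients are bounded, so $r$ is finite and convex. At $(y_j,Rz_j)$, the $k$-th term minus the $j$-th term equals

$$\langle h_k,y_j-y_k\rangle-\frac\nu2R^2(z_j-z_k)^2.$$

This is nonpositive for $k>K$ by (12), and for $k\le K$ by (13) once $R$ is large. Hence $(h_j,\nu Rz_j)\in\partial r(y_j,Rz_j)$ for all $j\ge1$. PIAG started at $(y_0,R)$ therefore generates $(y_k,Rz_k)$, which does not converge. □

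**Corollary 3.3** *Let $\frac13<\theta<\frac12$ and $Q\ge4M_\theta$, and consider homogeneous instances with $K_i=K$. If $r=0$, the step size $1/L$ guarantees*

$$\limsup_kF_k^{1/k}\le1-\frac{1-2\theta}{\max\{Q,K\}}.$$

*If convex regularizers are allowed, then for every constant step size some instance has*

$$\limsup_kF_k^{1/k}\ge1-\frac{4M_\theta}{QK}.$$

**Proof:** The first claim follows from Proposition 2.4. For the second, use Theorem 3.2 if $\eta\ge M_\theta/(LK)$, and Lemma 3.1 with $\lambda=\mu$ otherwise. □

In this range of $\theta$, the order $QK$ in [13, Theorem 3.1] is thus tight, and it is tight only because of the regularizer.

## 4 Extensions to Time-Varying Delays

We now allow arbitrary $\tau_{i,k}\in[k-K,k]$ for $i\in S$ and consider homogeneous instances. Writing $u_k=\nabla f(x_k)$, we have $e_k=\frac1m\sum_{i\in S}(u_k-u_{\tau_{i,k}})$.

Let $T(x)=\operatorname{prox}^{1/L}_r(x-\nabla f(x)/L)$ and $G(x)=L\|x-Tx\|$. Let $N=2^J$ be the smallest power of two with $N\ge1+Q(4+\log Q)$, so that $J=O(\log2Q)$. The following lemma shows that bounded gradient errors are amplified in $G$ by a factor of only $O(\sqrt{\log 2Q})$.

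**Lemma 4.1** *Let $\eta=1/L$ and $k\ge2N$. If $\|e_j\|\le E$ for $k-2N\le j<k$, then*

$$G(x_k)\le\frac{G(x_{k-2N+2})}{24Q}+8\sqrt J\,E.$$

**Proof:** The map $T$ is a $(1-1/Q)$-contraction. Hence $G$ is $2L$-Lipschitz, and $\|x_{j+n}-T^nx_j\|\le nE/L$ within the given window.

Let $s(x)=\operatorname{dist}(0,\partial F(x))$. Non-expansiveness of the proximal map gives $G(x)\le s(x)$. With $p=L(x-Tx)$, the vector $v=p+\nabla f(Tx)-\nabla f(x)$ lies in $\partial F(Tx)$. It satisfies $\|v\|\le\|p\|$, since $x\mapsto x-\nabla f(x)/L$ is non-expansive. Thus $s(Tx)\le G(x)\le s(x)$, and (3) gives

$$F(x)-F(Tx)\ge\frac{\langle v,p\rangle}L+\frac{\|v-p\|^2}{2L}=\frac{\|v\|^2+G(x)^2}{2L}\ge\frac{s(Tx)^2}L.\tag{14}$$

For $y_j=T^jy$ and $1\le j\le n$, it follows that $F(y_j)\ge F(y_n)+(n-j)s(y_n)^2/L$. Summing (4) along this error-free trajectory yields

$$\frac{2n}L\big(F(y_n)-F(z)\big)+\frac{n(n-1)}{L^2}s(y_n)^2+\|y_n-z\|^2\le\|y-z\|^2.$$

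Using $F(y_n)-F(z)\ge-s(z)\|y_n-z\|$ and completing the square, we get

$$\Big(1-\frac1n\Big)s(T^ny)^2\le s(z)^2+\frac{L^2}{n^2}\|y-z\|^2.\tag{15}$$

For $1\le j\le J$, let $k_j=k-2^{j+1}+2$ and $a_j=s(T^{2^j}x_{k_j})^2$. For $j<J$, we apply (15) with $n=2^j$, $y=x_{k_j}$ and $z=T^{2^{j+1}}x_{k_{j+1}}$. This gives $(1-2^{-j})a_j\le a_{j+1}+4E^2$. Since $\prod_{j\ge1}(1-2^{-j})>\frac14$, we obtain $a_1\le4a_J+16JE^2$.

Finally, $G(x_k)\le\sqrt{a_1}+4E$ and $\sqrt{a_J}\le(1-1/Q)^{N-1}G(x_{k_J})\le e^{-4}G(x_{k_J})/Q$. Combining these bounds proves the lemma. □

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Consider a homogeneous instance, and let $\eta=1/L$ and $M=2K+3N=O(K+Q\log2Q)$. Then $\limsup_kF_k^{1/k}\le2^{-1/M}$ in each of the following cases:*

- *(a) $r=0$ and $\theta\le c(\log2Q)^{-1/2}$;*
- *(b) $r$ satisfies (A.2) and $\theta\le cQ^{-1/4}(\log2Q)^{-3/4}$.*

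**Proof:** If a nonnegative sequence satisfies $a_k\le\frac12\max_{k-M\le j\le k}a_j$ for all $k\ge M$, then $a_k\le2^{-\lfloor k/M\rfloor}\max_{0\le j<M}a_j$. We fix $k\ge M$ and verify this condition.

(a) Here $G(x_j)=\|u_j\|$. Let $U=\max_{k-M\le j\le k}\|u_j\|$. Lemma 4.1 with $E=2\theta U$ gives $\|u_k\|\le(\frac1{24}+16\theta\sqrt J)U\le U/2$ for small $c$. The claim follows from $F_k\le\|u_k\|^2/(2\mu)$.

(b) We translate so that $x^*=0$. Moving a linear function from the components to $r$ does not change the iterates. We may therefore assume that $f,r\ge0$ and $f(0)=r(0)=0$.

Let $\Phi=\max_{k-M\le j\le k}F_j$ and $R=\sqrt{2\Phi/\mu}$. Every $x$ with $F(x)\le\Phi$ has $\|x\|\le R$. In the window, $\|u_j\|$ and $G(x_j)$ are at most $\sqrt{2L\Phi}$, by (3) and (14). For $k-N-K\le j\le k$, Lemma 4.1 thus gives

$$G(x_j)R\le\Gamma\triangleq\Big(\frac1{12}+32\theta\sqrt{JQ}\Big)\Phi.$$

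For such a $j$, let $y=Tx_j$, $p=L(x_j-y)$ and $h=p-u_j\in\partial r(y)$. The numbers $\langle u_j,x_j\rangle$ and $\langle h,y\rangle$ are nonnegative by convexity. Their sum is $\langle p,y+u_j/L\rangle\le2\Gamma$, since $\|y\|\le R$ and $\|u_j\|\le LR$. Hence, whenever $F(x)\le\Phi$,

$$\begin{aligned}\langle u_j,x\rangle&\le f(x)+\langle u_j,x_j\rangle\le\Phi+2\Gamma,\\-\langle u_j,x\rangle&=\langle h-p,x\rangle\le r(x)+\langle h,y\rangle+\Gamma\le\Phi+3\Gamma.\end{aligned}$$

Let $w=4\theta(\Phi+3\Gamma)$. For $k-N\le j<k$ and $F(z)\le\Phi$, these bounds give $\langle e_j,x_{j+1}-z\rangle\le w$. By (4),

$$F_{j+1}\le F(z)+w+\frac L2\big(\|x_j-z\|^2-\|x_{j+1}-z\|^2\big).\tag{16}$$

Let $\bar F_n$ be the mean of $F_{k-n+1},\dots,F_k$. For $n<N$, summing (16) with $z=x_{k-n}$ gives $\bar F_n\le F_{k-n}+w$, and hence $\bar F_n\le\bar F_{n+1}+\frac w{n+1}$. Summing it with $z=0$ gives $\bar F_N\le w+Q\Phi/N\le w+\Phi/4$. Therefore

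$$F_k=\bar F_1\le\frac\Phi4+(1+\log N)w\le\Big[\frac14+\theta(J+1)\big(5+384\theta\sqrt{JQ}\big)\Big]\Phi\le\frac\Phi2$$

for small $c$. □

The exponent $1/4$ cannot be improved, even in the plane with two linear constraints. It suffices to consider $\eta\le2/L$, since larger steps diverge on a quadratic without any delay.

**Theorem 4.3** *Suppose that $20Q^{-1/4}\le\theta\le\frac13$. There is a homogeneous instance in $\mathbb R^2$ such that, for every $0<\eta\le2/L$ and all sufficiently large $K$, some admissible delays make the PIAG iterates periodic and nonconstant.*

**Proof:** Let $\ell=L/8$ and $\delta=\theta^2/256$. The hypotheses give $\mu<4\ell\delta^2$ and $4\eta\ell\le1$. Define

$$f(a,b)=\frac\mu2(a^2+b^2)+\frac\ell2b^2+\frac\ell2\min\{a+b,0\}^2,$$

which is $\mu$-strongly convex and $4\ell$-smooth. Let $r$ be the indicator function of $\Omega=\{a\le1,\ b\ge\delta(2a-1)\}$. This set contains the ball of radius $\delta/2$ around $x^*=0$.

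We start at the vertex $v=(1,\delta)$, where $\nabla f(v)=(\mu,(\mu+\ell)\delta)$ has norm in $[\ell\delta,2\ell\delta]$. The schedule has three phases.

In the first phase all gradients are fresh, so the iterates come as close to $0$ as we wish.

In the second phase, the components in $S$ use the point $v$ for $n=\lceil1/(16\eta\ell)\rceil$ iterations. Suppose for the moment that this phase starts exactly at $w_0=0$, and denote its iterates by $w_j$. Put

$$R=n\eta\theta\|\nabla f(v)\|\in[\theta\delta/16,\ 5\theta\delta/8].$$

Non-expansiveness of the gradient step gives $\|w_j\|\le jR/n<\delta/2$, so the constraints are inactive. Moreover,

$$\|w_n+n\eta\theta\nabla f(v)\|\le\sum_{j<n}4\eta\ell\|w_j\|\le2\eta\ell(n-1)R\le R/8.$$

Since $\nabla f(v)$ has nonnegative entries, the coordinates of $w_n$ sum to at most $-R+\sqrt2R/8<-0.8R$. Therefore

$$\partial_af(w_n)\le\mu R-0.8\ell R\le-\ell\theta\delta/32,\qquad\|\nabla f(w_n)\|\le4\ell R\le\tfrac52\ell\theta\delta.$$

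It follows that $(p,q)=(1-\theta)\nabla f(v)+\theta\nabla f(w_n)$ satisfies $0<q\le2\ell\delta$ and

$$p+2\delta q\le\mu-8\ell\delta^2+4\ell\delta^2<0.$$

Thus $-(p,q)$ lies in the interior of the normal cone of $\Omega$ at $v$, which is generated by $(1,0)$ and $(2\delta,-1)$. By continuity, this remains true with $w_n$ replaced by the actual endpoint $w$ of the second phase, provided that the first phase is long enough.

In the third phase, the components in $S$ use the point $w$. PIAG is then the projected gradient method for $(1-\theta)f+\theta\langle\nabla f(w),\cdot\rangle$ on $\Omega$, so it converges to the minimizer $v$ of this problem. The negative gradient at $v$ is interior to the normal cone, so the projection returns exactly $v$ after finitely many iterations. Repeating the three phases gives a cycle whose delays are bounded by its period. □

We do not know whether the logarithmic factors in Theorem 4.2 are necessary.
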